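\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}

\title{The Leading Constant in the\\ Competition Complexity of Prophet Secretary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm sees $k$ independent copies of each of $n$ independent rewards, drawn from known distributions and presented in uniformly random order, and may accept one of them. The $(1-\epsilon)$-competition complexity is the least $k$ with which, on every instance, it can earn a $1-\epsilon$ fraction of the expected maximum of a single copy. Ezra and Garbuz proved that this number is $\Theta(\sqrt{\ln(1/\epsilon)})$, with constants $1/2$ and $8$ in their lower and upper bounds.

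We prove that it is $(1+o(1))\sqrt{\ln(1/\epsilon)/\Lambda}$ as $\epsilon\to0$, where $\Lambda$ is the value of an explicit entropy minimization problem. We do not have a closed form for $\Lambda$, but we show that it can be approximated to any accuracy and that $0.816<\Lambda<1.003$. For algorithms that are told the random order in advance, we prove the same formula with $\ln4$ in place of $\Lambda$. For small $\epsilon$, not knowing the order therefore costs at least $17\%$ more copies.
\end{abstract}

\section{Introduction}

A seller who is restricted to a simple mechanism can often make up for the restriction by attracting more buyers. Bulow and Klemperer~\cite{BK} gave the classic example: for one item and i.i.d.\ regular values, a single extra bidder lets the second-price auction match the optimal revenue. The amount of extra competition that a restriction calls for is known as its \emph{competition complexity}.

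The restriction considered here is that buyers come one at a time and must be answered on the spot. Brustle, Correa, D\"utting and Verdugo~\cite{BCDV} showed for i.i.d.\ values that no finite number of extra buyers removes the resulting loss on all instances, but that enlarging the market by a factor of $\Theta(\ln\ln(1/\epsilon))$ reduces it to an $\epsilon$ fraction. Brustle et al.~\cite{BCDEFV} obtained the same rate for non-identical distributions when the copies of the market arrive in consecutive blocks.

Ezra and Garbuz~\cite{EG} posed the question for the prophet secretary problem, in which all the buyers are shuffled uniformly. Their main theorem is that $\Theta(\sqrt{\ln(1/\epsilon)})$ copies are necessary and sufficient. Their two bounds differ by a factor of $16$. Equivalently, they place the worst-case loss with $k$ copies between roughly $e^{-4k^2}$ and $e^{-k^2/64}$. To our knowledge, no better bounds have appeared since. In this paper we give an algorithm and a family of hard instances whose leading constants coincide.

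\subsection{Our Contribution}

We study general online algorithms, which learn the identity of a reward when it arrives, and \emph{order-aware} algorithms, which learn the whole order (but no values) at the start. Throughout, rewards are independent, their distributions are known, and one reward is selected. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Lower bound in \cite{EG} & Upper bound in \cite{EG} & This paper (tight)\\
\hline
General & $1/2$ & $8$ & $\Lambda^{-1/2}\in(0.998,\,1.108)$, Thm.~\ref{thm:general}\\
\hline
Order-Aware & $1/2$ & $8$ & $(\ln 4)^{-1/2}=0.849\ldots$, Thm.~\ref{thm:aware}\\
\hline
\end{tabular}
\caption{The coefficient of $\sqrt{\ln(1/\epsilon)}$ in the $(1-\epsilon)$-competition complexity as $\epsilon\to0$.}
\label{tab}
\end{table}

The constant $\Lambda$ is given by a variational formula (Definition~\ref{def:schedule}). It is the limit of a sequence of finite-dimensional minima, with an explicit error bound. The interval in the table reflects only how accurately we evaluate this formula: our upper and lower bounds on the competition complexity have the same leading constant. We do not bound the lower-order terms.

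\paragraph{Implications of our results.} The worst-case loss with $k$ copies is $e^{-(\Lambda+o(1))k^2}$ for general algorithms and $4^{-(1+o(1))k^2}$ for order-aware ones. The bounds of \cite{EG} apply to both classes alike, and so leave open whether knowing the order matters. We find that it changes the leading term: for small $\epsilon$, general algorithms need more than $1.17$ times as many copies. In particular, no hardness argument that also applies to order-aware algorithms can give the right constant for general ones.

\subsection{Our Techniques}

We measure a value by its \emph{level}: a value has level $z$ if the prophet falls below it with probability $e^{-z}$. High levels are thus bad. As in \cite{CSZ,BCDEFV,EG}, our upper bounds are proved by approximate stochastic dominance. Roughly, an algorithm may accept a level above $z$ with probability $e^{-z}$, and may accept nothing with probability $\epsilon$.

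\paragraph{The algorithm.} The algorithm of \cite{EG} switches once between two thresholds, according to the rewards that remain. Ours relaxes its threshold according to how unlikely the past has been: after an event of probability about $e^{-z}$, it can afford to accept level $z$. One kind of unlikely event is a long run of rejections. Reacting to it is analogous to the doubly exponential block thresholds of \cite{BCDEFV}. The other kind is an unbalanced arrival order. To detect imbalance with no dependence on $n$, we cut the levels into a constant number of layers and sample one representative distribution for each layer. We score the order of the representatives by the method of types \cite{CT}, and average over the samples in the manner of the method of mixtures \cite{Robbins}. We then show that on \emph{every} order, the probability of accepting nothing is at most $e^{-(\Lambda-o(1))k^2}$. A worse order would yield a solution to the variational problem of value below $\Lambda$.

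\paragraph{Hardness.} The instance of \cite{EG} has a sure reward and a slightly better risky one. It is hard when all the sure copies come first. We extend it to a ladder of risky rewards above the sure one. In the hard orders, the best reward is absent from the start, then the second best stops arriving, then the third, and so on, until the sure copies run out. At every stage, the history is still too likely for the algorithm to settle for what is on offer. It therefore rejects risky copies that it will need later. An order-aware algorithm sees how unlikely the entire order is and settles at once, which explains the separation.

\subsection{Further Related Work}

\textbf{Competition complexity.} Ezra and Garbuz~\cite{EGcorr} treat correlated rewards in block and adversarial order. Kong and Murthy~\cite{KM} study an instance-dependent competition complexity for multi-unit i.i.d.\ problems in large markets. Azar and Biran~\cite{AB} consider cost minimization. In random order they obtain $\Theta(\log(M/\epsilon))$, where $M$ is the ratio of the least expected cost to the expected minimum. Their lower bound also uses the orders in which all the sure copies come first.

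\textbf{Prophet secretary.} The problem without extra copies is due to Esfandiari et al.~\cite{EHLM}, who proved a ratio of $1-1/e$. Later improvements include $0.669$ by Correa, Saona and Ziliotto~\cite{CSZ} and $0.688$ by Chen et al.~\cite{CHLT}. A recent preprint of Singhal~\cite{Singhal} identifies the optimal ratio as $0.7226\ldots$. These results concern $k=1$, while ours concern $k\to\infty$. The comparison between order-aware and order-unaware algorithms was introduced, for adversarial orders, by Ezra, Feldman, Gravin and Tang~\cite{EFGT}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model and defines $\Lambda$. Section~\ref{sec:general} treats general algorithms and Section~\ref{sec:aware} treats order-aware ones. The numerical bounds on $\Lambda$ are proved in Appendix~\ref{app:bounds}.

\section{Model}\label{sec:model}

\paragraph{Prophet Secretary with Copies.} An instance consists of known distributions $F_1,\dots,F_n$ on $\reals_{\ge0}$ with finite means. The prophet receives $\opt=\max_iV_i$, where the $V_i\sim F_i$ are independent. The algorithm faces $N=nk$ independent rewards, of which $k$ have \emph{type} $i$ and distribution $F_i$, for each $i\in[n]$. They arrive in a uniformly random order that is independent of their values, and $\pi(t)$ denotes the type at step $t$. On seeing the identity and the value of a reward, the algorithm either accepts it and stops, or loses it for good. We write $\ALG$ for the accepted value, which is $0$ if nothing is accepted.

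\paragraph{Classes of Algorithms.} A \emph{general} algorithm may use the distributions, everything it has seen, and private randomness. An \emph{order-aware} algorithm also receives the arrival order before the first step.

\begin{definition}[Competition Complexity \cite{EG}]
The $(1-\epsilon)$-competition complexity of a class of algorithms is the least $k$ such that every instance admits an algorithm in the class with $\E[\ALG]\ge(1-\epsilon)\E[\opt]$.
\end{definition}

For both classes, if $k$ copies suffice then so do $k+1$, since a copy of each reward can be ignored.

\paragraph{Schedules and the Constant $\Lambda$.} Vectors are compared coordinatewise, $|x|$ is the sum of the coordinates of $x$, and $\one$ is the all-ones vector. With the convention $0\ln0=0$, define, for numbers $a\ge b\ge0$ and vectors $x\ge x'\ge0$,
\[
B(a,b)=a\ln a-b\ln b-(a-b)\ln(a-b),\qquad C(x,x')=B(|x|,|x'|)-\sum_iB(x_i,x'_i).
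\]
The function $C$ is continuous and homogeneous of degree one. As \eqref{eq:types} below shows, if the numbers of remaining copies of the types are $kx$, then they later equal $kx'$ with probability about $e^{-kC(x,x')}$.

\begin{definition}\label{def:schedule}
A \emph{schedule with $m\ge1$ phases} is a sequence $\one=x^0\ge x^1\ge\dots\ge x^m\ge0$ in $\reals^{m+1}$, whose $r$-th phase leads from $x^{r-1}$ to $x^r$, such that:
\begin{enumerate}
\item for each $r\in[m]$, coordinate $r$ does not move in phases $r,\dots,m$; that is, $x_r^{r-1}=x_r^m=:w_r$;
\item $1=w_1\ge w_2\ge\dots\ge w_m$;
\item $x^m_{m+1}=0$.
\end{enumerate}
The \emph{cost} of phase $r$ is $c_r=C(x^{r-1},x^r)$, and the \emph{value} of the schedule is $\sum_{r=1}^mw_rc_r$. Let $\Lambda_J$ be the minimum value of a schedule with at most $J$ phases, and let $\Lambda=\inf_J\Lambda_J$.
\end{definition}

The only schedule with one phase is $(1,1),(1,0)$, so $\Lambda_1=\ln4$. We will also use the notation
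\[
\kappa_J=\frac{1+\ln(J+1)}{J}.
\]

\subsection{Preliminaries}

\paragraph{Levels.} To break ties, give each reward an independent uniform mark $\xi\in[0,1]$, and compare the pairs $(v,\xi)$ lexicographically. Let $G(v,\xi)=\Pr[\max_i(V_i,\xi_i)\le(v,\xi)]$. The \emph{level} of a reward with value $v$ and mark $\xi$ is $-\ln G(v,\xi)\in[0,\infty]$. Let $Z_i$ be the level of $(V_i,\xi_i)$, and let $H_i(z)=-\ln\Pr[Z_i>z]$. Each $H_i$ is non-negative and non-decreasing. The best pair has an atomless law, so its image under $G$ is uniform, and $\Pr[\min_iZ_i>z]=e^{-z}$. By independence,
\begin{equation}\label{eq:sumH}
\sum_{i\in[n]}H_i(z)=z\qquad\text{for all }z\ge0.
\end{equation}
Let $Z_\ALG$ be the level of the accepted reward, or $\infty$ if there is none.

\begin{lemma}\label{lem:levels}
If $\Pr[Z_\ALG\le z]\ge(1-\epsilon)(1-e^{-z})$ for all $z\ge0$, then $\E[\ALG]\ge(1-\epsilon)\E[\opt]$.
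\end{lemma}
\begin{proof}
Fix $v\ge0$ with $\Pr[\opt>v]>0$, and let $z=-\ln\Pr[\opt\le v]\in(0,\infty]$. A reward of value at most $v$ has level at least $z$. Hence
\[
\Pr[\ALG>v]\ge\sup_{z'<z}\Pr[Z_\ALG\le z']\ge(1-\epsilon)\Pr[\opt>v].
\]
Integrating over $v$ gives the claim.
\end{proof}

\paragraph{The Cost of an Order.} Let $R_i(t)$ be the number of rewards of type $i$ that arrive after step $t$. For a set $U$ of types, let $R_U(t)=(R_i(t))_{i\in U}$. Given the history up to a step at which $R_U=a$, the probability that $R_U$ visits an integer vector $0\le a'\le a$ is
\[
P(a,a')=\prod_{i\in U}\binom{a_i}{a_i'}\Big/\binom{|a|}{|a'|}.
\]
The standard estimate $e^{B(p,q)}/(p+1)\le\binom pq\le e^{B(p,q)}$ for integers $p\ge q\ge0$ \cite[Chapter~11]{CT} gives
\begin{equation}\label{eq:types}
(k+1)^{-|U|}\,e^{-C(a,a')}\le P(a,a')\le(|U|k+1)\,e^{-C(a,a')}.
\end{equation}

Let $D(p\|s)=p\ln\frac ps+(1-p)\ln\frac{1-p}{1-s}$ be the binary relative entropy. Let $d_s(a,b)=a\,D(b/a\,\|\,s)\ge0$, with $d_s(0,0)=0$. Expanding the definitions shows that $\sum_id_s(x_i,x_i')=C(x,x')+d_s(|x|,|x'|)$. Therefore
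\begin{equation}\label{eq:var}
C(x,x')=\min_{s\in[0,1]}\sum_id_s(x_i,x_i'),
\end{equation}
and for $x\neq0$ the minimum is attained at $s=|x'|/|x|$. For $a\ge b\ge c\ge0$ we also have
\begin{equation}\label{eq:chain}
d_{ss'}(a,c)\le d_s(a,b)+d_{s'}(b,c).
\end{equation}
Indeed, for $a>0$ the right side is $a$ times the relative entropy of $(a-b,\,b-c,\,c)/a$ with respect to $(1-s,\,s(1-s'),\,ss')$. Merging the first two outcomes cannot increase it, and yields the left side. The next lemma is immediate from \eqref{eq:var} and \eqref{eq:chain}.

\begin{lemma}\label{lem:C}
Let $x\ge x'\ge x''\ge0$.
\begin{enumerate}
\item[(a)] $C(x,x')\ge0$. If $C(\one,y)=0$, then all coordinates of $y$ are equal.
\item[(b)] Deleting a coordinate from both $x$ and $x'$ does not increase $C(x,x')$. Appending to each of them the average of its own coordinates leaves $C(x,x')$ unchanged.
\item[(c)] $C(x,x'')\le C(x,x')+C(x',x'')$.
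\end{enumerate}
\end{lemma}

\section{General Algorithms}\label{sec:general}

Our main theorem is the following.

\begin{theorem}\label{thm:general}
As $\epsilon\to0$, the $(1-\epsilon)$-competition complexity of general algorithms is
\[
(1+o(1))\sqrt{\frac{\ln(1/\epsilon)}{\Lambda}}.
\]
The constant satisfies $0.816<\Lambda<1.003$, and $\sqrt{\Lambda_J}-\sqrt{\kappa_J}\le\sqrt\Lambda\le\sqrt{\Lambda_J}$ for every $J\ge2$.
\end{theorem}

It rests on two lemmas, proved in Sections~\ref{sec:alg} and~\ref{sec:hard}.

\begin{lemma}\label{lem:upper}
Let $J\ge2$ and $\lambda>0$ satisfy $\sqrt\lambda+\sqrt{\kappa_J}<\sqrt{\Lambda_J}$. For all $k$ large enough in terms of $J$ and $\lambda$, every instance has a general algorithm with $\E[\ALG]\ge(1-e^{-\lambda k^2})\E[\opt]$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\lambda>\Lambda$. For all large $k$, there is an instance on which every general algorithm has $\E[\ALG]<(1-e^{-\lambda k^2})\E[\opt]$. If $\lambda>\ln4$, the same holds for order-aware algorithms.
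\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The numerical bounds are Lemmas~\ref{lem:numup} and~\ref{lem:numlow}. Since $\kappa_J\to0$ and $\Lambda_J\ge\Lambda$, Lemma~\ref{lem:upper} applies to every $\lambda\in(0,\Lambda)$ with a suitable $J$. So $\lceil\sqrt{\ln(1/\epsilon)/\lambda}\rceil$ copies suffice for small $\epsilon$. For $\lambda>\Lambda$ and small $\epsilon$, Lemma~\ref{lem:lower} shows that $\lfloor\sqrt{\ln(1/\epsilon)/\lambda}\rfloor$ copies do not suffice. Finally, if $\sqrt\Lambda+\sqrt{\kappa_J}<\sqrt{\Lambda_J}$, then some $\lambda>\Lambda$ would satisfy the hypotheses of both lemmas, which is impossible.
\end{proof}

\subsection{General Algorithms: Algorithm}\label{sec:alg}

The algorithm has as parameters an integer $J\ge2$ and cut points
\[
0=z_{-1}<z_0=\tfrac1{10}<z_1<\dots<z_J,
\]
which we choose later. For $0\le j\le J$, let $\Delta_j=z_j-z_{j-1}$ and
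\[
\mu_j(i)=\frac{H_i(z_j)-H_i(z_{j-1})}{\Delta_j}.
\]
By \eqref{eq:sumH}, $\mu_j$ is a probability distribution on the types. A \emph{panel} is a tuple $\ii=(i_0,\dots,i_J)$ drawn from $\mu_0\times\dots\times\mu_J$. We write $\E_\ii$ and $\Pr_\ii$ for averages over the panel with the order held fixed.

Let $U$ be the set of distinct types in a panel $\ii$. The \emph{surprise} of the panel at step $t$ is
\[
S_\ii(t)=\max_{0=t_0\le t_1\le\dots\le t_J\le t}\ \sum_{l=1}^JC\big(R_U(t_{l-1}),R_U(t_l)\big).
\]
With $g=(J+1)^2+2$, let
\[
Q(t)=\ln\E_\ii\big[e^{S_\ii(t)}\big]-g\ln k.
\]
This quantity is non-decreasing in $t$ and is determined by $\pi(1),\dots,\pi(t)$. Starting from $A(0)=0$, at step $t$ the algorithm does the following:
\begin{enumerate}
\item Set $\tau_t=\max\{z_0,\ A(t-1)-1,\ Q(t)\}$ and $A(t)=A(t-1)+H_{\pi(t)}(\tau_t)$.
\item Accept the current reward if its level is at most $\tau_t$.
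\end{enumerate}
The \emph{order-aware version} of the algorithm uses $Q(N)$ in place of $Q(t)$. Lemmas~\ref{lem:Q}--\ref{lem:cross} hold for both versions.

The thresholds $\tau_t$ are non-decreasing and depend only on the order. We regard them as defined for all $t\le N$, even after the algorithm has stopped. Given the order, the first $t$ rewards are all rejected with probability exactly $e^{-A(t)}$.

\begin{lemma}\label{lem:Q}
For $k$ large enough in terms of $J$, and every $z\ge0$, we have $\Pr[Q(N)>z]\le k^{-2}e^{-z}$.
\end{lemma}
\begin{proof}
Fix a panel, and note that $|U|\le J+1$. There are at most $(k+1)^{J(J+1)}$ chains $k\one=a^0\ge a^1\ge\dots\ge a^J\ge0$ of integer vectors indexed by $U$. The variable $e^{S_\ii(N)}$ is at most the sum of $\prod_le^{C(a^{l-1},a^l)}$ over the chains that $R_U$ visits. A given chain is visited with probability $\prod_lP(a^{l-1},a^l)$. By \eqref{eq:types}, the expectation of $e^{S_\ii(N)}$ over the order is at most
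\[
(k+1)^{J(J+1)}\big((J+1)k+1\big)^J\le k^{(J+1)^2}
\]
for large $k$. Averaging over panels gives $\E[e^{Q(N)}]\le k^{-2}$, and Markov's inequality completes the proof.
\end{proof}

We next show that the loss is bounded by the probability of accepting nothing.

\begin{lemma}\label{lem:dominance}
Let $k$ be large enough in terms of $J$, and let $L\ge1$. If $A(N)\ge L$ for every order, then $\E[\ALG]\ge(1-e^{-L})\E[\opt]$.
\end{lemma}
\begin{proof}
We verify the condition of Lemma~\ref{lem:levels}.

\paragraph{Case 1: $z\ge z_0$.} If $Z_\ALG>z$, then either nothing is accepted, or the algorithm reaches a step with $\tau_t>z$. In the latter case, either $Q(N)>z$, or every reward is rejected up to and including the first step at which $A$ exceeds $z+1$. Thus
\[
\Pr[Z_\ALG>z]\le e^{-L}+k^{-2}e^{-z}+e^{-z-1}\le e^{-L}+(1-e^{-L})e^{-z},
\]
where the first inequality uses Lemma~\ref{lem:Q}, and the second uses $k^{-2}+e^{-1}\le\frac12\le1-e^{-L}$. This is the required bound.

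\paragraph{Case 2: $z<z_0$.} We use an initial window of length $2/k$, as in \cite{EG}. Generate the order from independent uniform arrival times in $[0,1]$, and call a reward \emph{early} if its time is at most $2/k$. For a reward $X$, let $\mathcal E_X$ be the event that:
\begin{itemize}
\item $X$ is early;
\item no other early reward has level at most $z_0$;
\item the sum of $H_i(z_0)$ over the other early rewards, where $i$ is the type of the reward, is at most $1$;
\item $Q(N)\le0$.
\end{itemize}
By \eqref{eq:sumH}, the sum in the third condition has expectation at most $\frac2k\cdot kz_0=\frac15$. So that condition fails with probability at most $\frac15$. The same holds for the second condition, since $\Pr[Z_i\le z_0]\le H_i(z_0)$. These two conditions are jointly independent of the first. By Lemma~\ref{lem:Q}, for large $k$,
\[
\Pr[\mathcal E_X]\ge\frac2k\cdot\frac35-\frac1{k^2}\ge\frac1k.
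\]
On $\mathcal E_X$, induction on the steps shows that the threshold equals $z_0$ up to and including the arrival of $X$, and that the algorithm reaches $X$. The event $\mathcal E_X$ is independent of the level of $X$. Summing over all $N$ rewards,
\[
\Pr[Z_\ALG\le z]\ge\sum_{i\in[n]}k\cdot\frac1k\Pr[Z_i\le z]\ge\Pr\big[\min_iZ_i\le z\big]=1-e^{-z}.\qedhere
\]
\end{proof}

It remains to bound $A(N)$ from below on every order. Fix an order, and let $\sigma_j$ be the number of steps $t\in[N]$ with $\tau_t<z_j$. Then $0=\sigma_0\le\sigma_1\le\dots\le\sigma_J\le N$.

\begin{lemma}\label{lem:cross}
For every order and all $0\le j\le l\le J$:
\begin{enumerate}
\item[(a)] $\E_\ii[R_{i_j}(\sigma_j)-R_{i_j}(\sigma_l)]\le(2z_l+1)/\Delta_j$;
\item[(b)] $\sum_{q=0}^J\Delta_q\,\E_\ii[R_{i_q}(\sigma_q)]\le A(N)$;
\item[(c)] $\Pr_\ii[S_\ii(\sigma_j)>z_j+(g+1)\ln k]\le1/k$.
\end{enumerate}
\end{lemma}
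\begin{proof}
We have $H_i(\tau)\ge\sum_{q\ge0:\,z_q\le\tau}\Delta_q\mu_q(i)$, and every step after $\sigma_q$ has threshold at least $z_q$. Summing over the first $t$ steps gives
\begin{equation}\label{eq:layers}
A(t)\ge\sum_{q:\,\sigma_q\le t}\Delta_q\,\E_\ii\big[R_{i_q}(\sigma_q)-R_{i_q}(t)\big].
\end{equation}
Part (b) is the case $t=N$.

If $t=\sigma_l\ge1$, then $\tau_t<z_l$. Hence $A(t-1)<z_l+1$, and $H_{\pi(t)}(\tau_t)<z_l$ by \eqref{eq:sumH}. So $A(\sigma_l)\le2z_l+1$, which also holds when $\sigma_l=0$. Part (a) now follows from \eqref{eq:layers} with $t=\sigma_l$.

Likewise, $Q(\sigma_j)\le\tau_{\sigma_j}<z_j$ if $\sigma_j\ge1$, while $Q(0)\le0$. Thus $\E_\ii[e^{S_\ii(\sigma_j)}]\le k^ge^{z_j}$, and part (c) is Markov's inequality.
\end{proof}

For our cut points, part (a) will say that type $i_j$ almost stops arriving between steps $\sigma_j$ and $\sigma_J$. The next lemma turns such a pattern into a schedule.

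\begin{lemma}\label{lem:extract}
Let $U$ be a finite set, let $\one=y^1\ge\dots\ge y^J\ge0$ be vectors in $\reals^U$, let $i_1,\dots,i_J\in U$ be not necessarily distinct, and let $\delta>0$. Suppose that for every $j\in[J]$,
\[
y^j_{i_j}=y^J_{i_j}=:u_j\qquad\text{and}\qquad\sum_{l=2}^jC(y^{l-1},y^l)\le(j-1)\delta.
\]
Then $\Lambda_J\le(\delta+\kappa_J)\sum_{j=1}^Ju_j$.
\end{lemma}
\begin{proof}
Let $1=j_1<\dots<j_m$ be the indices $j$ at which $u_j$ is strictly smaller than all earlier terms, and let $w_r=u_{j_r}$. Then $1=w_1>\dots>w_m$. The elements $i_{j_1},\dots,i_{j_m}$ are distinct, because their coordinates in $y^J$ differ.

For $0\le r<m$, let $x^r$ consist of the coordinates $i_{j_1},\dots,i_{j_m}$ of $y^{j_{r+1}}$, followed by their average. Let $x^m$ be $x^{m-1}$ with its last coordinate set to zero. This is a schedule with $m\le J$ phases, and its numbers $w_r$ are the ones above.

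By Lemma~\ref{lem:C}(b,c), the phase costs satisfy $c_1+\dots+c_r\le(j_{r+1}-1)\delta$ for all $r<m$. Therefore
\[
\sum_{r<m}w_rc_r\le\delta\sum_{r<m}w_r(j_{r+1}-j_r)\le\delta\sum_{j=1}^Ju_j,
\]
where the first inequality is summation by parts, using that the $w_r$ are non-negative and decreasing, and the second holds because $u_j\ge w_r$ for $j_r\le j<j_{r+1}$.

For the last phase, let $W=w_1+\dots+w_m\le J$, and let $a\le1$ be the last coordinate of $x^{m-1}$. Then
\[
c_m=B(W+a,W)=\int_0^a\ln\Big(1+\frac Wu\Big)du\le\int_0^1\ln\frac{J+1}u\,du=J\kappa_J.
\]
Since $w_m=\min_ju_j$, we get $w_mc_m\le\kappa_J\sum_ju_j$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\delta=\sqrt{\lambda\kappa_J}$. Use the cut points $z_1=\sqrt k$ and $z_j=(j-1)\delta k$ for $2\le j\le J$, which are increasing for large $k$. By Lemma~\ref{lem:dominance}, it is enough to show that for all large $k$, every instance and every order have $A(N)\ge\lambda k^2$.

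Suppose instead that for infinitely many $k$, some instance and some order have $A(N)<\lambda k^2$. All asymptotics below are along these $k$, with constants that depend only on $J$ and $\lambda$.

By Lemma~\ref{lem:cross}(a), each of the non-negative quantities
\begin{equation}\label{eq:small}
k-R_{i_0}(\sigma_1)\qquad\text{and}\qquad R_{i_j}(\sigma_j)-R_{i_j}(\sigma_J)\quad(j\in[J])
\end{equation}
has expectation $O(\sqrt k)$ over the panel. Call a panel \emph{good} if all of them are at most $k^{3/4}$, and
\begin{equation}\label{eq:surprise}
S_\ii(\sigma_j)\le z_j+(g+1)\ln k\qquad\text{for all }j\in[J].
\end{equation}
By Markov's inequality and Lemma~\ref{lem:cross}(c), a panel is good with probability $1-o(1)$.

For $j\ge2$ we have $\Delta_j\ge\delta k-\sqrt k$. So Lemma~\ref{lem:cross}(b) gives $\E_\ii[\sum_{j\ge2}R_{i_j}(\sigma_j)]\le(\lambda/\delta+o(1))k$. Conditioning on the panel being good multiplies this bound by at most $1+o(1)$. Hence, for each large $k$ under consideration, we can fix a good panel with
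\begin{equation}\label{eq:remaining}
\frac1k\sum_{j=2}^JR_{i_j}(\sigma_j)\le\frac\lambda\delta+o(1).
\end{equation}

Pass to a subsequence on which the pattern of equalities among $i_0,\dots,i_J$ is constant. We may then identify their set $U$ with a fixed finite set. Pass to a further subsequence on which $R_U(\sigma_j)/k$ converges to some $y^j\in[0,1]^U$ for each $j\in[J]$. Clearly $y^1\ge\dots\ge y^J$.

We check the hypotheses of Lemma~\ref{lem:extract}, using that $C$ is continuous and homogeneous. By \eqref{eq:surprise} with $j=1$, we have $C(\one,y^1)=0$. By the bound on the first quantity in \eqref{eq:small}, we have $y^1_{i_0}=1$. Lemma~\ref{lem:C}(a) then gives $y^1=\one$. The bounds on the other quantities in \eqref{eq:small} give $y^j_{i_j}=y^J_{i_j}=:u_j$. For $j\ge2$, take $t_l=\sigma_{\min(l,j)}$ in the definition of $S_\ii(\sigma_j)$. Then \eqref{eq:surprise} gives $\sum_{l=2}^jC(y^{l-1},y^l)\le(j-1)\delta$.

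Finally, $\sum_ju_j\le1+\lambda/\delta$ by \eqref{eq:remaining}. Lemma~\ref{lem:extract} yields
\[
\Lambda_J\le(\delta+\kappa_J)\Big(1+\frac\lambda\delta\Big)=\big(\sqrt\lambda+\sqrt{\kappa_J}\big)^2,
\]
which contradicts the choice of $\lambda$.
\end{proof}

\subsection{General Algorithms: Hardness}\label{sec:hard}

We now build a hard instance from any schedule. For the schedule with one phase, it is the two-reward instance of \cite{EG} with different parameters.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix a schedule $x^0,\dots,x^m$ of value less than $\lambda$, and let $a^r=\lfloor kx^r\rfloor$ coordinatewise. Put
\[
M=(m+1)^2+1,\qquad P_r=P(a^{r-1},a^r),\qquad\Pi_r=P_1\cdots P_r,\qquad \Pi_0=1.
\]
Let $p_1=P_1/M$, let $p_r=P_r$ for $2\le r\le m$, and define
\[
\eta=\frac{\Pi_m}{M}\prod_{r=1}^mp_r^{a^m_r}.
\]
By \eqref{eq:types}, $\ln(1/p_r)=kc_r+o(k)$. Also $a^m_r=\lfloor kw_r\rfloor$. Hence $\ln(1/\eta)=k^2\sum_rw_rc_r+o(k^2)$, and $\eta\ge e^{-\lambda k^2}$ for large $k$. It therefore suffices to rule out a $(1-\eta)$-approximation.

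The instance has $m+1$ types. Let
\[
v_1=1,\qquad v_{r+1}=1-\frac{\eta M}{\Pi_r}\quad(r\in[m]).
\]
The $\Pi_r$ are non-increasing and $\eta M/\Pi_m\le p_1^k<1$, so $v_1\ge\dots\ge v_{m+1}>0$. A reward of type $r\le m$ equals $0$ with probability $p_r$ and $v_r$ otherwise. A reward of type $m+1$ always equals $v_{m+1}$.

The prophet takes the non-zero reward of smallest type. This type is $r+1$ with probability at most $p_1\cdots p_r=\Pi_r/M$. Hence $\E[1-\opt]\le m\eta$. Suppose that some algorithm is a $(1-\eta)$-approximation. Then
\begin{equation}\label{eq:regret}
\E[1-\ALG]\le(m+1)\eta.
\end{equation}
Since $1-\ALG\ge0$, Markov's inequality gives
\begin{equation}\label{eq:budget}
\Pr[\ALG\le v_{r+1}]\le\frac{m+1}M\,\Pi_r\qquad\text{for all }r\in[m].
\end{equation}

Let $\mathcal B_r$ be the event that the vector of remaining counts visits $a^1,\dots,a^r$, and that the algorithm rejects the first $N-|a^r|$ rewards. Thus $\Pr[\mathcal B_0]=1$. Given $\mathcal B_{r-1}$, the remaining rewards are in uniformly random order, because the decisions of a general algorithm do not depend on that order. So the counts go on to visit $a^r$ with probability $P_r$. On the way from $a^{r-1}$ to $a^r$, only types larger than $r$ arrive, and accepting any of them gives $\ALG\le v_{r+1}$. By \eqref{eq:budget},
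\begin{equation}\label{eq:rec}
\Pr[\mathcal B_r]\ge P_r\Pr[\mathcal B_{r-1}]-\frac{m+1}M\,\Pi_r.
\end{equation}
Dividing by $\Pi_r$ and summing over $r$,
\[
\Pr[\mathcal B_m]\ge\Big(1-\frac{m(m+1)}M\Big)\Pi_m=\frac{m+2}M\,\Pi_m.
\]
On $\mathcal B_m$, no reward of type $m+1$ remains. The remaining rewards are all zero with conditional probability $\prod_rp_r^{a^m_r}$. So $\Pr[\ALG=0]\ge(m+2)\eta$, which contradicts \eqref{eq:regret}.

If $\lambda>\ln4$, take the schedule with one phase. The argument then uses \eqref{eq:rec} only for $r=1$, where there is no conditioning on the decisions of the algorithm. It therefore applies to order-aware algorithms as well.
\end{proof}

\section{Order-Aware Algorithms}\label{sec:aware}

When the order is known, the schedule with one phase already gives the right constant.

\begin{theorem}\label{thm:aware}
As $\epsilon\to0$, the $(1-\epsilon)$-competition complexity of order-aware algorithms is
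\[
(1+o(1))\sqrt{\frac{\ln(1/\epsilon)}{\ln4}}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower}, as in the proof of Theorem~\ref{thm:general}. For the upper bound, fix $\lambda\in(0,\ln4)$. Run the order-aware version of the algorithm with $J=2$, $z_1=k^{2/3}$ and $z_2=k^{4/3}$. By Lemma~\ref{lem:dominance}, it is enough to show that for all large $k$, every instance and every order have $A(N)\ge\lambda k^2$.

Suppose that this fails for infinitely many $k$. All thresholds are at least $\tau_1\ge Q(N)$, so \eqref{eq:sumH} gives $A(N)\ge kQ(N)$. Thus $Q(N)<\lambda k$. By Markov's inequality,
\begin{equation}\label{eq:total}
S_\ii(N)\le\lambda k+(g+1)\ln k
\end{equation}
with probability at least $1-1/k$ over the panel. By Lemma~\ref{lem:cross}(a,b), each of
\[
k-R_{i_0}(\sigma_1),\qquad R_{i_1}(\sigma_1)-R_{i_1}(\sigma_2),\qquad R_{i_2}(\sigma_2)
\]
has expectation $O(k^{2/3})$. Using also Lemma~\ref{lem:cross}(c), for large $k$ we can fix a panel for which these three quantities are at most $k^{3/4}$, inequality \eqref{eq:total} holds, and $S_\ii(\sigma_1)=O(k^{2/3})$.

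Take subsequential limits $y^j$ of $R_U(\sigma_j)/k$ as in the proof of Lemma~\ref{lem:upper}. Again $C(\one,y^1)=0$ and $y^1_{i_0}=1$, so $y^1=\one$. It follows that $y^2_{i_1}=1$, whereas $y^2_{i_2}=0$. Therefore
\[
\lambda\ge C(\one,y^2)\ge C\big((1,1),(1,0)\big)=\ln4,
\]
where the first inequality is by \eqref{eq:total}, and the second is by Lemma~\ref{lem:C}(b). This is a contradiction.
\end{proof}

By Theorems~\ref{thm:general} and~\ref{thm:aware}, the ratio of the two competition complexities tends to $\sqrt{\ln4/\Lambda}>1.17$.

\begin{thebibliography}{99}
\bibitem{AB} Y.~Azar and I.~Biran. Competition complexity of min-prophet inequalities. arXiv:2611.39782, 2026.
\bibitem{BCDEFV} J.~Brustle, J.~Correa, P.~D\"utting, T.~Ezra, M.~Feldman, and V.~Verdugo. The competition complexity of prophet inequalities. In \emph{EC}, pages 807--830, 2024.
\bibitem{BCDV} J.~Brustle, J.~Correa, P.~D\"utting, and V.~Verdugo. The competition complexity of dynamic pricing. \emph{Mathematics of Operations Research}, 49(3):1986--2008, 2024.
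\bibitem{BK} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86(1):180--194, 1996.
\bibitem{CHLT} Z.~Chen, Z.~Huang, D.~Li, and Z.~G. Tang. Prophet secretary and matching: the significance of the largest item. arXiv:2411.01191, 2024.
\bibitem{CSZ} J.~Correa, R.~Saona, and B.~Ziliotto. Prophet secretary through blind strategies. \emph{Mathematical Programming}, 190:483--521, 2021.
\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{EHLM} H.~Esfandiari, M.~Hajiaghayi, V.~Liaghat, and M.~Monemizadeh. Prophet secretary. \emph{SIAM Journal on Discrete Mathematics}, 31(3):1685--1701, 2017.
\bibitem{EFGT} T.~Ezra, M.~Feldman, N.~Gravin, and Z.~G. Tang. ``Who is next in line?'' On the significance of knowing the arrival order in Bayesian online settings. In \emph{SODA}, 2023.
\bibitem{EGcorr} T.~Ezra and T.~Garbuz. The competition complexity of prophet inequalities with correlations. arXiv:2409.06868, 2024.
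\bibitem{EG} T.~Ezra and T.~Garbuz. The competition complexity of prophet secretary. arXiv:2411.10892, 2024.
\bibitem{KM} J.~Kong and K.~Murthy. Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.
\bibitem{Robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.
\bibitem{Singhal} N.~Singhal. The sharp prophet secretary inequality. arXiv:2612.26657, 2026.
\end{thebibliography}

\appendix
\section{Numerical Bounds on $\Lambda$}\label{app:bounds}

\begin{lemma}\label{lem:numup}
$\Lambda<1.003$.
\end{lemma}
\begin{proof}
Consider the schedule
\[
(1,1,1,1),\quad(1,\,0.42,\,0.51,\,0.6),\quad(1,\,0.42,\,0.11,\,0.41),\quad(1,\,0.42,\,0.11,\,0).
\]
It has $(w_1,w_2,w_3)=(1,\,0.42,\,0.11)$, and its phase costs are
\begin{align*}
c_1&=B(4,2.53)-B(1,0.42)-B(1,0.51)-B(1,0.6)<0.5843,\\
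c_2&=B(2.53,1.94)-B(0.51,0.11)-B(0.6,0.41)<0.7337,\\
c_3&=B(1.94,1.53)<1.0006.
\end{align*}
Its value is less than $0.5843+0.42\cdot0.7337+0.11\cdot1.0006<1.003$.
\end{proof}

The lower bound uses an elementary inequality for the relative entropy.

\begin{lemma}\label{lem:KL}
For $0\le a<b<1$ and $0<s<1$, we have $b\,D(a\|s)\ge\int_a^b\ln\frac{1-u}{1-s}\,du$.
\end{lemma}
\begin{proof}
For $a=0$ the claim is immediate, so let $a>0$. Write $h(u)=B(1,u)$ for the binary entropy. The left side minus the right side equals
\[
a\,D(b\|s)+a\,h(b)-b\,h(a)-\int_a^b\ln(1-u)\,du.
\]
The first term is non-negative. Since the derivative of $h(u)/u$ is $\ln(1-u)/u^2$, the other terms sum to
\[
\int_a^b\Big(1-\frac{ab}{u^2}\Big)\ln\frac1{1-u}\,du.
\]
Both factors increase in $u$, and the first has integral zero over $[a,b]$. By Chebyshev's integral inequality, the integral of their product is non-negative.
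\end{proof}

\begin{lemma}\label{lem:numlow}
$\Lambda>0.816$.
\end{lemma}
\begin{proof}
Fix a schedule, and let $w_{m+1}=0$. Put $s_r=|x^r|/(m+1)\in(0,1]$ and $\theta_r=s_r/s_{r-1}$. By \eqref{eq:var}, the value of the schedule is
\[
\sum_{r=1}^m\sum_{i=1}^{m+1}w_r\,d_{\theta_r}(x_i^{r-1},x_i^r).
\]
A term with $i\le r$ equals $w_rw_i\ln(1/\theta_r)$. For each $q\in[m]$, the terms with $i=q+1$ and $r\le q$ sum to at least $w_qD(w_{q+1}\|s_q)$, by \eqref{eq:chain} and since $w_r\ge w_q$. So the value is at least
\begin{equation}\label{eq:relax}
\sum_{r=1}^mw_r(w_1+\dots+w_r)\ln\frac{s_{r-1}}{s_r}+\sum_{r=1}^mw_rD(w_{r+1}\|s_r).
\end{equation}

Let $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$, and let $b_r=\min\{w_r,\gamma\}$. Then $w_r(w_1+\dots+w_r)\ge b_r+b_r^2$. Indeed, for $r=1$ both sides equal $1$, and for $r\ge2$ the left side is at least $w_r(1+w_r)$. Summing by parts, with $s_0=1$ and $b_{m+1}=0$, the first sum in \eqref{eq:relax} is at least
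\[
\sum_{r=1}^m\int_{b_{r+1}}^{b_r}(1+2u)\ln\frac1{s_r}\,du.
\]
Whenever $b_{r+1}<b_r$, we have $b_{r+1}=w_{r+1}$ and $s_r<1$. In that case Lemma~\ref{lem:KL} gives
\[
w_rD(w_{r+1}\|s_r)\ge b_rD(b_{r+1}\|s_r)\ge\int_{b_{r+1}}^{b_r}\ln\frac{1-u}{1-s_r}\,du.
\]
For every $s\in(0,1)$, the inequality $d_s(2+2u,1+2u)\ge0$ reads
\[
(1+2u)\ln\frac1s+\ln\frac1{1-s}\ge B(2+2u,1+2u).
\]
The intervals $[b_{r+1},b_r]$ tile $[0,\gamma]$, so the value of the schedule is at least
\[
\int_0^\gamma\big(B(2+2u,1+2u)+\ln(1-u)\big)\,du.
\]
With $\Psi(x)=\frac{x^2}2\ln x-\frac{x^2}4$, this integral equals
\[
\frac{\Psi(1+\sqrt5)-\Psi(2)-\Psi(\sqrt5)+\Psi(1)}2-\big(\gamma+(1-\gamma)\ln(1-\gamma)\big)>1.06644-0.25043>0.816.\qedhere
\]
\end{proof}

\end{document}
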